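\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cx}{\leqslant_{cx}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Critical moments and ordered marginals]{Central limit theorem for Wasserstein projection\\[0.4em] critical moments and ordered marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove three limit theorems for the empirical Wasserstein projection in the convex order. The first is the mean-centered central limit theorem, in every dimension, under moments of order exactly $2p$. Higher moments were previously thought necessary when the vertex of the cone is sampled. The second, for $d\le3$, is centered at the population cost and assumes only a tail condition. The third treats marginals that are in convex order, where the earlier limits are zero. For $d\le3$ and $1<p<2$, the projection distance itself has a nondegenerate limit at the parametric rate under a sharp tail condition. The same holds for $p=2$ and compact supports under a mild condition on the mass of caps. This fails in general for $p>2$ and for $d\ge4$. As an application we obtain a test of convex order with exact asymptotic level.
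\end{abstract}
\maketitle

\section{Introduction and main results}

A probability measure $\mu$ on $\R^d$ lies below $\nu$ in the convex order, written $\mu\cx\nu$, if $\int f\,d\mu\le\int f\,d\nu$ for every convex $f$. One can measure how badly this relation fails by projecting $\mu$ onto the cone $P_{\leqslant\nu}$ of measures below $\nu$. For $p>1$, let $T_p$ be the optimal transport cost for $|x-y|^p$, and put
\[
T(\mu,\nu)=T_p(\mu,P_{\leqslant\nu})=\inf_{\eta\cx\nu}T_p(\mu,\eta),
\qquad W(\mu,\nu)=T(\mu,\nu)^{1/p}.
\]
We call $T$ the projection cost and $W$ the projection distance. The forward projection has the same cost \cite[Corollary 4.4]{ACJ}, so all our results apply to it too.

The projection goes back to \cite{ACJ} and coincides with barycentric weak transport \cite{GRST}\cite{GJ}. Its duality theory is developed in \cite{KR}\cite{BPRS}. Kim, Kim, Ruan and Warren \cite{KKRW} proposed $W(\mu_m,\nu_n)$, for $p=2$ and empirical measures $\mu_m,\nu_n$, as a statistic for testing $\mu\cx\nu$. They calibrate it by concentration bounds.

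To our knowledge, the only limit theorems are those of Ruan \cite[Theorems 10--12]{Ruan}. Let $N=mn/(m+n)$. Under connectedness assumptions that make the dual potential unique, Ruan shows that
\begin{equation}\label{eq:ruan}
\sqrt N\,\big[T(\mu_m,\nu_n)-ET(\mu_m,\nu_n)\big]\to\mathcal N(0,\sigma^2)\quad\text{weakly}.
\end{equation}
Whenever the vertex $\nu$ is sampled, that result requires moments of order $2p+\varepsilon$, and it is argued there that $\varepsilon>0$ is probably necessary. We improve \eqref{eq:ruan} in three ways.

First, Theorem \ref{thm:A} proves \eqref{eq:ruan}, with convergence of variances, for $\varepsilon=0$ in every dimension. The order $2p$ is optimal. The only other assumption is uniqueness of the potential.

Second, for $d\le3$, Theorem \ref{thm:B} drops uniqueness and all assumptions on the supports. It also replaces the unknown expectation in \eqref{eq:ruan} by $T(\mu,\nu)$. The limit is the maximum of a Gaussian process over the optimal potentials. The only assumption is a sharp tail condition, which any moment of order above $2p$ implies.

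The third result is the main one. Under the null hypothesis $\mu\cx\nu$, both limits above are zero, so neither can calibrate a test. Theorem \ref{thm:C} shows that for $d\le3$ the correct scale of the cost is then $N^{-p/2}$, and that
\begin{equation}\label{eq:main}
\sqrt N\,W(\mu_m,\nu_n)\to
\sup\Big\{G(f,f):\ f\text{ convex},\ \int f\,d\mu=\int f\,d\nu,\ \int|\partial f|^{\frac p{p-1}}d\mu\le1\Big\}
\end{equation}
weakly, where $G$ is the Gaussian process \eqref{eq:G}. For $1<p<2$ this holds for all ordered pairs satisfying a sharp tail condition. Any moment of order above $2p/(2-p)$ suffices. For $p=2$ we need compact supports and a weak lower bound on the mass of caps. Thus the \emph{distance} obeys a $\sqrt N$ limit theorem under both the null and the alternative. This is special to the convex order: the classical Wasserstein distance between uniform samples converges more slowly as soon as $d\ge2$ \cite{AKT}. Section \ref{sec:sharp} shows that \eqref{eq:main} can fail for compact supports if $p>2$ or $d\ge4$. We do not know whether the cap condition can be removed when $p=2$.

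Theorem \ref{thm:A} uses the Efron--Stein linearization of del Barrio and Loubes \cite{dBL}, as does \cite{Ruan}. For classical transport, the critical moment is treated by another method in \cite{dBGSL}. Our additional ingredient is a primal estimate for moving one atom of the vertex. Theorem \ref{thm:B} parallels results for classical transport in \cite{SM}\cite{HKMS}. Its tail condition is of the type found in \cite{dBGM}, and we use it through a decomposition into shells as in \cite{vdV}.

The difficulty in \eqref{eq:main} is that the rescaled potentials have no uniform Lipschitz bound. Their gradients are controlled only in an integral norm, and only at the sample points. We cut each potential according to the size of its slope, and bound each piece by the square root of the empirical mass of its support. This reduces the problem to a finite-dimensional perturbation, along which we differentiate $W$.

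\section{Notations and preliminaries}

Throughout, $p>1$, $q=p/(p-1)$ and $h(v)=|v|^p$. We write $\rho f=\int f\,d\rho$, and $P_r$ for the probability measures on $\R^d$ with finite $r$-th moment. For convex $f$, $|\partial f|(x)$ is the least norm of a subgradient at $x$, and is $\infty$ if there is none. The letters $R,L$ range over $\{1,2,4,\dots\}$. We let $B_R$ be the closed ball of radius $R$, $A_1=B_1$, and $A_R=B_R\setminus B_{R/2}$ for $R\ge2$. The symbol $\dist$ is a metric for locally uniform convergence. Positive constants $c,C$ may change from line to line. Put
\[
Q\varphi(x)=\inf_v\{\varphi(x-v)+h(v)\},\qquad \bar Q\psi(y)=\sup_v\{\psi(y+v)-h(v)\}.
\]

The measures $\mu_m,\nu_n$ are the empirical measures of independent i.i.d.\ samples $X_i\sim\mu$ and $Y_j\sim\nu$. One of $m,n$ may be infinite, with $\mu_\infty=\mu$ and $\nu_\infty=\nu$, which covers the one-sample problems. Limits are taken along a sequence for which
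\[
N=(1/m+1/n)^{-1}\to\infty,\qquad N/n\to\lambda\in[0,1].
\]
Let $G_\rho$ be the centered Gaussian process on $L^2(\rho)$ with covariance $\Cov_\rho$. With $G_\mu,G_\nu$ independent, put
\begin{equation}\label{eq:G}
G(f,f')=\sqrt{1-\lambda}\,G_\mu(f)-\sqrt\lambda\,G_\nu(f').
\end{equation}
Suprema of these processes are taken over countable $L^2$-dense subsets.

We quote two results. The first is duality with attainment \cite[Theorem 3.1]{BPRS}; see also \cite{GJ}\cite{KR}. For $\mu,\nu\in P_p$,
\begin{equation}\label{eq:dual}
T(\mu,\nu)=\min_{X\sim\mu,\,Y\sim\nu}Eh\big(X-E[Y|X]\big)=\max_\varphi\{\mu(Q\varphi)-\nu\varphi\},
\end{equation}
where $\varphi:\R^d\to(-\infty,\infty]$ is convex, lower semicontinuous (l.s.c.) and $\nu$-integrable. The second is Bronshtein's bound \cite{Bro}. The convex $1$-Lipschitz functions on $B_R$ that are bounded by $R$ have a $\tau$-net in the supremum norm of log-cardinality at most $C(R/\tau)^{d/2}$.

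Gluing two couplings into a Markov chain $X,U,Y$ gives
$X-E[Y|X]=(X-E[U|X])+E\big[U-E[Y|U]\,\big|\,X\big]$. This yields the triangle inequality
\begin{equation}\label{eq:tri}
W(\mu,\nu)\le W(\mu,\eta)+W(\eta,\nu).
\end{equation}
Since $T\le T_p$, it follows that $T$ is continuous for $p$-Wasserstein convergence.

\section{Regularity, uniqueness and stability of the optimal dual potential}

Let $S=S(\mu,\nu)$ be the set of functions $\psi=Q\varphi$, where $\varphi$ is a maximizer in \eqref{eq:dual} normalized by $\psi(0)=0$. Since $\bar QQ\varphi\le\varphi$ and $Q\bar QQ=Q$, we may and always do take $\varphi=\bar Q\psi$. The function $\psi$ is finite and convex, and $\psi\le\varphi$. The infimum defining $Q\varphi(x)$ is attained at some $v$, so a translate of $h$ touches $\psi$ from above at $x$. Hence $\psi\in C^1$ and
\begin{equation}\label{eq:prox}
\psi(x)=\varphi(x-v)+h(v),\qquad\nabla\psi(x)=\nabla h(v)\in\partial\varphi(x-v).
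\end{equation}
Fix a minimizer $(X,Y)$ in \eqref{eq:dual}. Put $V=X-E[Y|X]$ and $\bar Y=Y+V$, so that $E[\bar Y|X]=X$. Let $\Sigma$ be the support of the law of $(X,Y,V)$. Its projection $\Sigma_Y$ on the second coordinate has full $\nu$-measure.

\begin{lemma}\label{lm:reg}
Let $\mu,\nu\in P_p$, $M=1+(\mu h+\nu h)^{1/p}$ and $\psi\in S$. Then
\begin{equation}\label{eq:growth}
|\nabla\psi(x)|\le C_p(M+|x|)^{p-1}\quad\text{for all }x.
\end{equation}
Moreover, for every $(x,y,v)\in\Sigma$,
\begin{gather}
\nabla\psi(x)=\nabla\psi(y+v)=\nabla h(v)\in\partial\varphi(y),\label{eq:cs1}\\
\varphi(y)+h(v)=\psi(y+v)=\psi(x)+\nabla h(v)\cdot(y+v-x).\label{eq:cs2}
\end{gather}
In particular $|V|\le C(M+|X|)$ and $|\varphi(Y)|\le C(M+|X|+|Y|)^p$.
\end{lemma}

\begin{proof}
\textbf{1}. For \eqref{eq:growth}, add a constant so that $\varphi(EY)=0$. Then $\psi\le h(\cdot-EY)$, and $\mu\psi\ge\nu\varphi\ge0$ by Jensen's inequality. As $\mu(|x|\le2M)\ge1/2$, there is $x_0$ with $|x_0|\le2M$ and $\psi(x_0)\ge-CM^p$. The inequality $\psi(x)\ge2\psi(x_0)-\psi(2x_0-x)$ now gives $|\psi(x)|\le C(M+|x|)^p$. Convexity turns this into \eqref{eq:growth}.

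\textbf{2}. By optimality and $E[\bar Y|X]=X$,
\[
0=E\big[\psi(\bar Y)-\psi(X)-\nabla\psi(X)\cdot(\bar Y-X)\big]+E\big[\varphi(Y)+h(V)-\psi(\bar Y)\big].
\]
Both integrands are nonnegative l.s.c.\ functions of $(X,Y,V)$, so they vanish on $\Sigma$. The first then gives $\nabla\psi(x)=\nabla\psi(y+v)$. The second says that $v$ attains the infimum in $Q\varphi(y+v)$. Now apply \eqref{eq:prox}.
\end{proof}

We will use the following uniqueness condition.
\begin{itemize}
\item[(\textbf{U})] Any two elements of $S$ differ by a constant on $\supp\mu$.
\end{itemize}
By \eqref{eq:cs2}, the two functions $\varphi$ then differ by the same constant on $\Sigma_Y$. Conversely, (\textbf{U}) holds if $\varphi$ is $\nu$-a.e.\ unique up to a constant. The next lemma contains the cases used in the limit theorems of \cite{Ruan}. In its first case it removes the assumptions made there that $p\ge2$ and that $\nu$ has bounded support.

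\begin{lemma}
Condition \textup{(\textbf{U})} holds if any two points of $\supp\mu$ are joined by a rectifiable curve in $\supp\mu$. It also holds if $\mu$ or $\nu$ is equivalent to Lebesgue measure restricted to a connected open set.
\end{lemma}

\begin{proof}
By \eqref{eq:cs1}, the difference of two elements of $S$ is a $C^1$ function whose gradient vanishes on $\supp\mu$. This settles both cases concerning $\mu$. In the case concerning $\nu$, the two functions $\varphi$ are finite, hence locally Lipschitz, on the open set. By \eqref{eq:cs1} their gradients agree almost everywhere there.
\end{proof}

\begin{lemma}[\textbf{Stability}]\label{lm:stab}
Let $\mu^k\to\mu$ and $\nu^k\to\nu$ in the $p$-Wasserstein distance, and let $\psi_k\in S(\mu^k,\nu^k)$. Along a subsequence, $\psi_k$ converges locally uniformly to some $\psi\in S(\mu,\nu)$, and

$(i)$ $\liminf\varphi_k(y_k)\ge\varphi(y)$ whenever $y_k\to y$;

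$(ii)$ for each $y\in\Sigma_Y$ there are $y_k\to y$ with $\varphi_k(y_k)\to\varphi(y)$.

\noindent In particular $S$ is compact.
\end{lemma}

\begin{proof}
By \eqref{eq:growth}, a subsequence converges locally uniformly to a convex $\psi$. Put $\varphi=\bar Q\psi$. Then $(i)$ follows from the definition of $\bar Q$.

For fixed $x$, the points $v_k$ in \eqref{eq:prox} are bounded, and $\psi_k(x')\le\psi_k(x)-h(v_k)+h(x'-x+v_k)$ for all $x'$. Passing to the limit shows that $\psi=Q\varphi$. So $\psi\in C^1$, and $\nabla\psi_k\to\nabla\psi$ by convexity.

By \eqref{eq:growth} we have $\mu^k\psi_k\to\mu\psi$ and $\nu^k\psi_k\to\nu\psi$. Apply Fatou's lemma to $\varphi_k-\psi_k\ge0$ in a Skorokhod representation. This gives $\nu\varphi\le\liminf\nu^k\varphi_k=\mu\psi-T(\mu,\nu)$, so $\psi\in S$.

Finally let $(x,y,v)\in\Sigma$, and define $v_k$ by $\nabla h(v_k)=\nabla\psi_k(y+v)$. Then $v_k\to v$ by \eqref{eq:cs1}. The points $y_k=y+v-v_k$ satisfy $\varphi_k(y_k)=\psi_k(y+v)-h(v_k)\to\varphi(y)$.
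\end{proof}

\section{Stability of the Wasserstein projection distance}

The next lemma compares $W$ with a supremum over convex functions whose gradients lie in an $L^q$ ball.

\begin{lemma}\label{lm:grad}
Let $\mu,\nu\in P_p$.

$(i)$ If $f\in L^1(\mu+\nu)$ is l.s.c.\ convex and $|\partial f|\in L^q(\mu)$, then
\[
(\mu-\nu)f\le\big\||\partial f|\big\|_{L^q(\mu)}\,W(\mu,\nu).
\]

$(ii)$ There is a convex $f\in C^1$ with $\mu|\nabla f|^q\le1$, $\nu|\nabla f|^q\le1$ and $W(\mu,\nu)\le p\,(\mu-\nu)f$.
\end{lemma}

\begin{proof}
For $(i)$, let $Z$ be the least-norm subgradient at $X$. Then $E[f(X)-f(Y)]\le E[Z\cdot(X-Y)]=E[Z\cdot V]$, and H\"older's inequality applies.

For $(ii)$ we may assume $W>0$. Take $\psi\in S$ and $f=\psi/(pW^{p-1})$. Since $\psi\le\varphi$, we have $(\mu-\nu)\psi\ge W^p$. By \eqref{eq:cs1}, $\|\nabla\psi(X)\|_q=\|\nabla h(V)\|_q=pW^{p-1}$. Now apply \eqref{eq:prox} at the point $Y$, so that $\nabla\psi(Y)=\nabla h(v)\in\partial\varphi(Y-v)$. Since $\nabla h(V)\in\partial\varphi(Y)$, monotonicity gives $(\nabla h(V)-\nabla h(v))\cdot v\ge0$. As $\nabla h(v)$ points along $v$, we get $|\nabla\psi(Y)|\le|\nabla h(V)|$.
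\end{proof}

For $\mu\cx\nu$ define
\[
S_0=\big\{f\in L^1(\nu)\text{ l.s.c.\ convex}:\ \mu f=\nu f,\ \mu|\partial f|^q\le1\big\}.
\]
Every $f\in S_0$ also satisfies $\nu|\partial f|^q\le1$. Indeed, now $V=0$, so with $Z$ as above the nonnegative variable $f(Y)-f(X)-Z\cdot(Y-X)$ has mean zero. Hence $Z\in\partial f(Y)$.

\begin{proposition}[\textbf{Derivative at ordered marginals}]\label{pr:der}
Let $\mu\cx\nu$ belong to $P_p$. Along a sequence $t\downarrow0$, let $\mu^t=(1+tg_t)\mu$ and $\nu^t=(1+tg'_t)\nu$ be probability measures, where $g_t,g_t'$ converge uniformly to bounded functions $g,g'$. Then
\[
t^{-1}W(\mu^t,\nu^t)\to\sup_{f\in S_0}\{\mu(fg)-\nu(fg')\}.
\]
\end{proposition}

\begin{proof}
The lower bound follows from Lemma \ref{lm:grad}$(i)$. For the upper bound, pass to a subsequence realizing the upper limit. Since $0\in S_0$, we may assume that $W_t=W(\mu^t,\nu^t)>0$. By continuity, $W_t\to0$.

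\textbf{1}. Let $(X_t,Y_t,V_t)$ and $\varphi_t$ be optimal for $(\mu^t,\nu^t)$, and put
\[
Z_t=\frac{\nabla h(V_t)}{pW_t^{p-1}},\qquad f_t=\frac{\varphi_t-\varphi_t(EY_t)}{pW_t^{p-1}}.
\]
Then $Z_t$ is a function of $X_t$, $\|Z_t\|_q=1$ and $E[Z_t\cdot V_t]=W_t$. By \eqref{eq:cs1}, $Z_t\in\partial f_t(Y_t)$. Conditioning this subgradient inequality on $X_t$ gives
\begin{equation}\label{eq:cond}
f_t(y)\ge E[f_t(Y_t)|X_t]+Z_t\cdot(y-X_t+V_t)\quad\text{for all }y.
\end{equation}
Together with Jensen's inequality, this shows that
\begin{equation}\label{eq:bary}
f_t(X_t-V_t)=E[f_t(Y_t)|X_t],\qquad Z_t\in\partial f_t(X_t-V_t).
\end{equation}
For small $t$ we have $\nu/2\le\nu^t\le2\nu$, so $\mu f_t\le\nu f_t<\infty$. Taking $y=X_t$ in \eqref{eq:cond}, we obtain
\begin{equation}\label{eq:up}
W_t\le(\mu^t-\nu^t)f_t\le t\,\big[\mu(f_tg_t)-\nu(f_tg_t')\big].
\end{equation}
It remains to show that a subsequence of $f_t$ converges in $L^1(\mu+\nu)$ to an element of $S_0$.

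\textbf{2}. We have $f_t(Y_t)\le|Z_t||Y_t-EY_t|$, and the right side is uniformly integrable by H\"older's inequality. Also $Ef_t(Y_t)\ge0$, so $E|f_t(Y_t)|\le C$. Hence there is an outcome at which $|Y_t|+|Z_t|+|f_t(Y_t)|\le C$. The supporting plane at that point gives
\begin{equation}\label{eq:minor}
f_t(y)\ge-C(1+|y|)\quad\text{for all }y.
\end{equation}
Thus $f_t(Y_t)$ is uniformly integrable, and by \eqref{eq:bary} so is $f_t(X_t-V_t)$.

\textbf{3}. By compactness of epi-convergence \cite[Theorem 7.6]{RW}, a subsequence of $f_t$ epi-converges to an l.s.c.\ convex $f$. This means that $\liminf f_t(y_t)\ge f(y)$ whenever $y_t\to y$, and that $f_t(y_t)\to f(y)$ for some such sequence. The limit is proper, by \eqref{eq:minor} and $f_t(EY_t)=0$.

Suppose that $z_t\in\partial f_t(y_t)$ and $(y_t,z_t)\to(y,z)$. The subgradient inequality then gives $f(y')\ge\limsup f_t(y_t)+z\cdot(y'-y)$ for every $y'$. Therefore $f_t(y_t)\to f(y)$ and $z\in\partial f(y)$.

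By tightness and Skorokhod's theorem, we may assume that $(X_t,Y_t,Z_t,V_t)\to(X_0,Y_0,Z_0,0)$ almost surely. Here $X_0\sim\mu$, $Y_0\sim\nu$ and $\|Z_0\|_q\le1$. The previous paragraph, \eqref{eq:bary} and Step 2 give $Z_0\in\partial f(X_0)$ and
\[
\mu f=\lim Ef_t(X_t-V_t)=\lim Ef_t(Y_t)=\nu f.
\]
So $f\in S_0$. Moreover $\limsup\mu f_t\le\lim\nu f_t=\nu f=\mu f$. By \eqref{eq:minor} and dominated convergence, $(f-f_t)_+\to0$ in $L^1(\mu+\nu)$. These two facts give $f_t\to f$ in $L^1(\mu+\nu)$, and \eqref{eq:up} finishes the proof.
\end{proof}

\section{Bounds for the empirical Wasserstein projection}

\subsection{Moving one atom of the vertex}

Moving one of $n$ atoms by a distance $s$ gives a coupling of $p$-Wasserstein length $n^{-1/p}s$. The Efron--Stein inequality needs increments of order $n^{-1}$, so Lipschitz stability of $W$ is not enough. (The proof of \cite[Theorem 9]{Ruan} takes this length to be $n^{-1}s$. We do not use that result.) Convexity of the barycentric cost supplies the right order.

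For finite $n$, let $\nu_n^{j,y}$ be $\nu_n$ with $Y_j$ replaced by $y$. Write $M_N=1+(\mu_mh+\nu_nh)^{1/p}$. If $\mu,\nu\in P_{2p}$, then $M_N^{2p}$ is uniformly integrable, because it is dominated by sample means of integrable variables.

\begin{lemma}\label{lm:atom}
Let $\mu,\nu\in P_{2p}$. There is a least number $a_j\ge0$ such that
\begin{equation}\label{eq:atom}
n\big[T(\mu_m,\nu_n^{j,y})-T(\mu_m,\nu_n)\big]\le(a_j+|y-Y_j|)^p-a_j^p\quad\text{for all }y.
\end{equation}
The variables $a_1^{2p}$ are uniformly integrable over all $m,n$.
\end{lemma}

\begin{proof}
Fix the samples. Realize an optimal coupling of $(\mu_m,\nu_n)$ as $(X,Y_J)$ with $J$ uniform on $\{1,\dots,n\}$. Write $\mathsf E$ for its expectation, $V=X-\mathsf E[Y_J|X]$ and $\theta=\mathsf E[1_{J=j}|X]$.

Replacing $Y_j$ by $y$ changes $V$ into $V-\theta(y-Y_j)$. By convexity of $h$, the cost increases by at most
\[
\mathsf E\big[\theta\,(h(V-y+Y_j)-h(V))\big]=\tfrac1n\,\mathsf E\big[h(V-y+Y_j)-h(V)\,\big|\,J=j\big].
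\]
By Minkowski's inequality, \eqref{eq:atom} holds with $\mathsf E[h(V)|J=j]^{1/p}$ in place of $a_j$. So the least number exists and is no larger. It is measurable, since only rational $y$ matter, and $a_1,\dots,a_n$ are exchangeable. By Jensen's inequality and Lemma \ref{lm:reg},
\[
E(a_1^{2p}-K)_+=E\,\frac1n\sum_j(a_j^{2p}-K)_+\le E\big(C(M_N+|X_1|)^{2p}-K\big)_+.
\]
The right side tends to zero as $K\to\infty$, uniformly in $m,n$.
\end{proof}

\subsection{Convex functions with small support}

For the rest of this section $d\le3$. Let $\Pi_k$ be the partition of $\R^d$ into the dyadic cubes of side $2^{-k}$ in $[-k,k)^d$ and the remaining set. Thus $\Pi_0$ is trivial. Given $\rho$ and its empirical measure $\rho_n=\frac1n\sum\delta_{U_i}$, put
\[
\rho_n^k=\sum_{P\in\Pi_k,\ \rho(P)>0}\rho_n(P)\,\rho(\,\cdot\,|P).
\]
Draw $U_i'$ independently from $\rho$ conditioned on the cell of $U_i$. Let $\rho_n'$ be the empirical measure of the $U_i'$, and let $\hat\rho=(\rho_n+\rho'_n)/2$. Then $\rho_n^k=E[\rho_n'|U_1,\dots,U_n]$, and each pair $(U_i,U_i')$ is exchangeable. With independent fair signs $\epsilon_i$, define
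\[
\BB(f)=n^{-1/2}\sum_{i=1}^n\epsilon_i\big(f(U_i)-f(U_i')\big).
\]
We write $E_\epsilon$ for expectation over the signs. Let $\mathcal D_R$ be the class of differences of two convex $1$-Lipschitz functions on $B_R$ that are bounded by $R$.

\begin{lemma}\label{lm:chain}
Let $A\subset B_R$ be a Borel set and $b>0$. There is a random variable $\Xi$ with $(E_\epsilon\Xi^2)^{1/2}\le CR^{d/4}b^{1-d/4}$ such that
\[
|\BB(u1_A)|\le\Xi\,\hat\rho\big(A\cap\{u\ne0\}\big)^{1/2}\quad\text{for all }u\in\mathcal D_R\text{ with }\sup_A|u|\le b.
\]
\end{lemma}

\begin{proof}
We may assume $b\le2R$. Let $\tau_j=2^{-j}b$, and let $\pi_ju$ approximate $u$ within $\tau_j$ in a fixed net of $\mathcal D_R$. Put $u_0=0$ and
\[
u_j=1_A\,\sgn(\pi_ju)\,(|\pi_ju|-\tau_j)_+,\qquad j\ge1.
\]
Then $|u_j-u1_A|\le2\tau_j$, and $u_j$ vanishes wherever $u1_A$ does. Hence
\[
\|u_j-u_{j-1}\|_{L^2(\hat\rho)}\le6\tau_j\,\hat\rho(A\cap\{u\ne0\})^{1/2}.
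\]
By Bronshtein's bound, the increments $g=u_j-u_{j-1}$ range over a set of log-cardinality at most $C(R/\tau_j)^{d/2}$. Let $\Xi_j$ be the maximum of $|\BB(g)|/\|g\|_{L^2(\hat\rho)}$ over this set, with $0/0=0$. By Hoeffding's inequality each ratio is subgaussian with an absolute constant. So $E_\epsilon\Xi_j^2\le C(R/\tau_j)^{d/2}$. Take $\Xi=6\sum_j\tau_j\Xi_j$, which converges because $d<4$.
\end{proof}

For $r\ge1$, let $\mathcal F_r$ be the compact class of convex $f$ with $f(0)=0$ that are $R^{r-1}$-Lipschitz on every $B_R$. Suppose that $\sum_RR^r\rho(A_R)^{1/2}<\infty$. Apply Lemma \ref{lm:chain} to $R^{1-r}(f-f')$ on each $A_R$, and sum over $R$. Dominated convergence gives
\begin{equation}\label{eq:equi}
\lim_{\delta\to0}\ \sup_{n,k}\ E\sup\big\{\BB(f-f')^2:\ f,f'\in\mathcal F_r,\ \dist(f,f')\le\delta\big\}=0.
\end{equation}
Taking $k=0$ and using Jensen's inequality, we may replace $\BB$ by $\sqrt n(\rho_n-\rho)$ in \eqref{eq:equi}.

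\subsection{Reduction to a finite partition}

We say that $\rho$ satisfies (\textbf{N}) if one of the following holds.
\begin{itemize}
\item[(\textbf{N-a})] $1<p<2$ and $\displaystyle\int_0^\infty t^{p-1}\rho(|x|>t)^{1-p/2}\,dt<\infty$.
\item[(\textbf{N-b})] $p=2$, $\rho$ has compact support, and $\displaystyle\int_0^1t^{1-d/2}\log\frac1{c_\rho(t)}\,dt<\infty$, where
\[
c_\rho(t)=\inf_{|\theta|=1}\rho\Big\{x:\ \theta\cdot x\ge\max_{y\in\supp\rho}\theta\cdot y-t\Big\}.
\]
\end{itemize}
Condition (\textbf{N-a}) is equivalent to $\sum_RR^p\rho(A_R)^{1-p/2}<\infty$. It implies a finite moment of order $2p/(2-p)>2$, and it follows from any higher moment.

The integral in (\textbf{N-b}) is finite if small balls of radius $t$ centered on the support have mass at least $\exp(-t^{-a})$ for some $a<1/2$. This covers finitely supported measures, doubling measures, and densities bounded below on bounded Lipschitz domains.

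\begin{proposition}\label{pr:approx}
Let $d\le3$ and let $\rho$ satisfy \textup{(\textbf{N})}. Then
\[
\varepsilon_k(\rho)=\limsup_{n\to\infty}\sqrt n\,E\big[W(\rho_n,\rho_n^k)+W(\rho_n^k,\rho_n)\big]
\]
is finite for every $k\ge0$, and tends to zero as $k\to\infty$.
\end{proposition}

\begin{proof}
\textbf{1}. By \eqref{eq:dual}, $T$ is a supremum of linear functionals. So $ET(\rho_n,\rho_n^k)$ and $ET(\rho_n^k,\rho_n)$ are both at most $ET(\rho_n,\rho_n')$, and it suffices to bound $n^{p/2}ET(\rho_n,\rho_n')$.

Let $\mathcal H$ be the class of convex $f\in C^1$ with $\hat\rho|\nabla f|^q\le1$. By Lemma \ref{lm:grad}$(ii)$,
\[
\sqrt n\,W(\rho_n,\rho_n')\le p\sup_{f\in\mathcal H}\sqrt n\,(\rho_n-\rho_n')f.
\]
Swapping $U_i$ and $U_i'$ changes neither the law of the sample nor $\hat\rho$. So, jointly with $\hat\rho$, the last supremum has the law of $\sup_{\mathcal H}\BB$.

\textbf{2}. Let $f\in\mathcal H$ and $M=2\hat\rho|x|$. By Markov's inequality there is a sample point $x_0$ with $|x_0|\le M$ and $|\nabla f(x_0)|\le4$. Since $\BB$ annihilates constants, assume $f(x_0)=0$. For $L\ge4$ put
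\[
f^L(x)=\inf_y\{f(y)+L|x-y|\},\qquad u_L=(f^{2L}-f^L)/L.
\]
The function $f^L$ is convex and $L$-Lipschitz, and it equals $f$ on $\{|\nabla f|\le L\}$. So $u_L$ vanishes on that set, and $u_L/(2+2M)\in\mathcal D_R$ for every $R$. For any dyadic $L_0\ge4$,
\[
f=f^{L_0}+\sum_{L\ge L_0}L\,u_L.
\]
Up to a constant, $f^{L_0}/L_0$ lies in $\mathcal F_1$. For each $g\in\mathcal F_1$ we have $E\BB(g)^2\le E|U_1-U_1'|^2$, which tends to zero as $k\to\infty$. By \eqref{eq:equi} and compactness, $\sup_nE\sup_{\mathcal F_1}\BB^2$ is finite and tends to zero as $k\to\infty$.

It remains to show that
\[
\Theta=\sup_{f\in\mathcal H}\sum_{L\ge L_0}L\,|\BB(u_L)|
\]
has a small $p$-th moment when $L_0$ is large, uniformly in $n$ and $k$. In case (\textbf{N-b}) we do this outside a negligible event.

\textbf{3}. Assume (\textbf{N-a}), so that $q>2$. Put
\[
e_R=\hat\rho(|\nabla f|^q1_{A_R}),\qquad\sigma_R=\min\{\hat\rho(A_R),L_0^{-q}\}.
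\]
For $L\ge L_0$ we have $\hat\rho(A_R\cap\{u_L\ne0\})\le\min\{\sigma_R,e_RL^{-q}\}$. Summing two geometric series gives
\[
\sum_LL\min\{\sigma_R,e_RL^{-q}\}^{1/2}\le C\,e_R^{1/q}\sigma_R^{1/2-1/q}.
\]
Let $\Xi_R$ be given by Lemma \ref{lm:chain} with $A=A_R$ and $b=2R$. Since $\sum_Re_R\le1$ and $p(1/2-1/q)=1-p/2$, H\"older's inequality gives
\[
\Theta^p\le C(1+M)^p\sum_R\Xi_R^p\,\sigma_R^{1-p/2}.
\]
Now $E_\epsilon\Xi_R^p\le CR^p$ and $EM^2\le4\rho|x|^2$. A second use of H\"older's inequality yields
\[
E\Theta^p\le C\sum_RR^p\min\{\rho(A_R),L_0^{-q}\}^{1-p/2}.
\]
This tends to zero as $L_0\to\infty$.

\textbf{4}. Assume (\textbf{N-b}). Fix $R$ with $A=\supp\rho\subset B_R$, and let $D=2R$. Let $\mathcal E$ be the event that $|\hat\rho(H)-\rho(H)|\le n^{-1/4}$ for all half-spaces $H$. By the Vapnik--Chervonenkis inequality, $nP(\mathcal E^c)\to0$. Since $T(\rho_n,\rho_n')\le D^2$, we may work on $\mathcal E$. Only levels $L\le\sqrt{2n}$ matter, because $|\nabla f|^2\le2n$ at the sample points.

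Suppose that $x\in A$ and $t=u_L(x)\ge10D/\sqrt L$. Choose $z\in\partial f^{2L}(x)$, and let $H=\{y:z\cdot(y-x)\ge-Lt/2\}$. Since $|z|\le2L$, we have $\rho(H)\ge c_\rho(t/4)$. The tangent plane of $f$ at $x_0$ lies below $f^L$, so $f^L(x)\ge-4D$. Hence, for $y\in H\cap A$,
\[
D|\nabla f(y)|\ge f(y)\ge f^{2L}(x)-Lt/2=f^L(x)+Lt/2\ge D\sqrt L.
\]
It follows that $\hat\rho(H)\le1/L$, and so $c_\rho(t/4)\le1/L+n^{-1/4}\le3/\sqrt L$. Also $0\le u_L\le3D$ on $A$. Therefore
\[
\sup_A|u_L|\le b_L:=10D/\sqrt L+\sup\{t\in(0,3D]:\ c_\rho(t/4)\le3/\sqrt L\},
\]
where an empty supremum is zero.

For each $t$, at most $C(1+\log(1/c_\rho(t/4)))$ dyadic levels satisfy $c_\rho(t/4)\le3/\sqrt L$. Integrating against $t^{1-d/2}dt$ and using (\textbf{N-b}) gives $\sum_Lb_L^{2-d/2}<\infty$. Apply Lemma \ref{lm:chain} with $b=b_L$ at each level, noting that $M\le2R$. Since $\sum_LL^2\hat\rho(|\nabla f|>L)\le C$, the Cauchy--Schwarz inequality gives
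\[
E[\Theta^21_{\mathcal E}]\le C\sum_{L\ge L_0}b_L^{2-d/2}.
\]
This tends to zero as $L_0\to\infty$.
\end{proof}

\section{Central limit theorem}

\subsection{The critical moment}

\begin{theorem}\label{thm:A}
Let $d\ge1$ and $p>1$. Let $\mu,\nu\in P_{2p}$ satisfy \textup{(\textbf{U})}, and let $\psi\in S$. Then
\[
N\Var\big(T(\mu_m,\nu_n)-\mu_m\psi+\nu_n\varphi\big)\to0.
\]
Consequently, with $\sigma^2=(1-\lambda)\Var_\mu\psi+\lambda\Var_\nu\varphi$, we have $N\Var T(\mu_m,\nu_n)\to\sigma^2$ and
\[
\sqrt N\,\big[T(\mu_m,\nu_n)-ET(\mu_m,\nu_n)\big]\to\mathcal N(0,\sigma^2)\quad\text{weakly}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lm:reg}, $\psi\in L^2(\mu)$ and $\varphi\in L^2(\nu)$. So the first claim implies the others.

Let $F=T(\mu_m,\nu_n)-\mu_m\psi+\nu_n\varphi$. Define $F^X$ and $F^Y$ by replacing $X_1$, respectively $Y_1$, with an independent copy $X_1'$, respectively $Y_1'$. Put $\Delta^X=m(F-F^X)$ and $\Delta^Y=n(F-F^Y)$. The Efron--Stein inequality gives
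\[
\Var F\le\tfrac1mE(\Delta^X)_+^2+\tfrac1nE(\Delta^Y)_+^2,
\]
where a term is absent if its sample size is infinite. We show that both expectations tend to zero. Almost surely the empirical measures converge in the $p$-Wasserstein distance. For each outcome choose $\psi_N\in S(\mu_m,\nu_n)$.

\textbf{1}. Using $\psi_N$ as a competitor in the perturbed problem gives
\[
\Delta^X\le(\psi_N-\psi)(X_1)-(\psi_N-\psi)(X_1').
\]
By Lemma \ref{lm:stab} and (\textbf{U}), the right side tends to zero almost surely. It is bounded by $C(M_N+|X_1|+|X_1'|)^p$, whose square is uniformly integrable.

\textbf{2}. Let $a'$ be the number $a_1$ of Lemma \ref{lm:atom} for the sample containing $Y_1'$. Taking $y=Y_1$ in \eqref{eq:atom} gives
\[
\Delta^Y\le(a'+|Y_1-Y_1'|)^p+|\varphi(Y_1)|+|\varphi(Y_1')|.
\]
So $(\Delta^Y)_+^2$ is uniformly integrable.

\textbf{3}. The value $\varphi_N(Y_1')$ may be infinite, so we pass through a nearby point $y$. By duality,
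\[
n\big[T(\mu_m,\nu_n)-T(\mu_m,\nu_n^{1,y})\big]\le\varphi_N(y)-\varphi_N(Y_1).
\]
Adding \eqref{eq:atom} for the sample containing $Y_1'$, we get
\[
\Delta^Y\le\big[\varphi_N(y)-\varphi(Y_1')\big]-\big[\varphi_N(Y_1)-\varphi(Y_1)\big]+(a'+|y-Y_1'|)^p-(a')^p.
\]
Almost surely $Y_1,Y_1'\in\Sigma_Y$. Fix such an outcome, and from any subsequence extract one as in Lemma \ref{lm:stab}. By (\textbf{U}), the limiting dual potential equals $\varphi+\kappa$ on $\Sigma_Y$ for some constant $\kappa$. Choose $y=y_N\to Y_1'$ by Lemma \ref{lm:stab}$(ii)$. The first bracket then tends to $\kappa$. By Lemma \ref{lm:stab}$(i)$, the second has lower limit at least $\kappa$.

Hence $(\Delta^Y)_+1_{\{a'\le K\}}\to0$ almost surely for every $K$. Since $a'$ is tight, $(\Delta^Y)_+\to0$ in probability. Step 2 upgrades this to convergence in $L^2$.
\end{proof}

\subsection{Centering at the population cost}

\begin{theorem}\label{thm:B}
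Let $d\le3$ and $p>1$. Suppose that
\begin{equation}\label{eq:L}
\int_0^\infty t^{p-1}\rho(|x|>t)^{1/2}\,dt<\infty\quad\text{for }\rho=\mu,\nu.
\end{equation}
Then
\[
\sqrt N\,\big[T(\mu_m,\nu_n)-T(\mu,\nu)\big]\to\max_{\psi\in S}G(\psi,\bar Q\psi)\quad\text{weakly}.
\]
Under \textup{(\textbf{U})} the limit is $\mathcal N(0,\sigma^2)$.
\end{theorem}

\begin{proof}
The functions $\varphi$ need not be locally bounded, so we express everything through $\psi$. Let $\bar\nu$ be the law of $\bar Y$. Then $\mu\cx\bar\nu$, and $\bar\nu$ satisfies \eqref{eq:L} by Lemma \ref{lm:reg}. Enlarge the sample so that $(Y_j,V_j)$ are independent copies of $(Y,V)$. Let $\bar\nu_n$ be the empirical measure of the points $Y_j+V_j$, and put $H_n=\frac1n\sum_jh(V_j)$. For $n=\infty$, take the population values. Define
\[
\mathbb G_N=\sqrt N\,\big[(\mu_m-\mu)-(\bar\nu_n-\bar\nu)\big].
\]
Every convex $\psi$ with growth of order $p$ satisfies
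\[
\nu_n(\bar Q\psi)\ge\bar\nu_n\psi-H_n,\qquad\mu\psi\le\bar\nu\psi.
\]
Both are equalities for $\psi\in S$, by \eqref{eq:cs2}. Therefore, for $\psi_N\in S(\mu_m,\nu_n)$,
\[
\max_S\mathbb G_N\le\sqrt N\,\big[T(\mu_m,\nu_n)-H_n\big]\le\mathbb G_N(\psi_N).
\]
Almost surely, $\psi_N$ eventually lies in a fixed multiple of $\mathcal F_p$ that contains $S$, and $\dist(\psi_N,S)\to0$ by Lemma \ref{lm:stab}. By \eqref{eq:equi} with $r=p$, the two outer terms differ by $o_P(1)$.

By \eqref{eq:equi} and the multivariate central limit theorem, the process
\[
\sqrt N\,[H_n-T(\mu,\nu)]+\mathbb G_N(\psi)=\sqrt N\,\big[(\mu_m-\mu)\psi-(\nu_n-\nu)\bar Q\psi\big],\qquad\psi\in S,
\]
converges weakly in $C(S)$ to $G(\psi,\bar Q\psi)$. Taking the maximum proves the theorem.
\end{proof}

\subsection{The projection distance and ordered marginals}

\begin{theorem}\label{thm:C}
Let $d\le3$, and let $\mu$ and $\nu$ satisfy \textup{(\textbf{N})}. Then $\sqrt N\,[W(\mu_m,\nu_n)-W(\mu,\nu)]$ converges weakly.

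$(i)$ If $W(\mu,\nu)>0$, the limit is $p^{-1}W(\mu,\nu)^{1-p}\max_{\psi\in S}G(\psi,\bar Q\psi)$.

$(ii)$ If $\mu\cx\nu$, the limit is the integrable variable
\[
\Lambda=\sup_{f\in S_0}G(f,f).
\]
If moreover $(1-\lambda)\Cov(\mu)+\lambda\Cov(\nu)\ne0$, then $\Lambda>0$ almost surely and its law has no atoms.
\end{theorem}

\begin{proof}
Condition (\textbf{N}) implies \eqref{eq:L}, so $(i)$ follows from Theorem \ref{thm:B} and the delta method. Assume now that $\mu\cx\nu$.

\textbf{1}. Let $\bar x$ be the common mean, and let $\rho$ be $\mu$ or $\nu$. Each $f\in S_0$ has an affine minorant, and satisfies $f(x)\le f(\bar x)+|\partial f|(x)|x-\bar x|$ and $\rho|\partial f|^q\le1$. Since $\frac1q+\frac{2-p}{2p}=\frac12$, H\"older's inequality gives $f\in L^2(\rho)$.

Write $f_\rho^k=E_\rho[f|\Pi_k]$, so that $(\rho_n-\rho_n^k)f=\rho_n(f-f_\rho^k)$. Apply Lemma \ref{lm:grad}$(i)$ to the pairs $(\rho_n,\rho_n^k)$ and $(\rho_n^k,\rho_n)$, for finitely many $f\in S_0$. The gradient norms converge almost surely to limits at most $1$. The central limit theorem and Fatou's lemma, followed by monotone convergence in the finite set, give
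\[
E\sup_{f\in S_0}|G_\rho(f-f_\rho^k)|\le\varepsilon_k(\rho).
\]
Put $\Lambda_k=\sup_{S_0}G(f_\mu^k,f_\nu^k)$ and $\Gamma_k=\sup_{S_0}|G(f-f_\mu^k,f-f_\nu^k)|$. By Proposition \ref{pr:approx}, $\Lambda\le\Gamma_0$ is integrable, and $E|\Lambda-\Lambda_k|\le E\Gamma_k\to0$.

\textbf{2}. Fix $k$ and put $t=N^{-1/2}$. Then $\mu_m^k=(1+tg_t)\mu$ and $\nu_n^k=(1+tg_t')\nu$, where $g_t,g_t'$ are constant on the cells of $\Pi_k$. The pair $(g_t,g_t')$ converges weakly in a finite-dimensional space, and
\[
\mu(fg_t)-\nu(fg_t')=\sqrt N\,\big[(\mu_m-\mu)f_\mu^k-(\nu_n-\nu)f_\nu^k\big].
\]
By Skorokhod's theorem and Proposition \ref{pr:der}, $\sqrt N\,W(\mu_m^k,\nu_n^k)\to\Lambda_k$ weakly. The triangle inequality \eqref{eq:tri} gives
\[
\limsup\sqrt N\,E\big|W(\mu_m,\nu_n)-W(\mu_m^k,\nu_n^k)\big|\le\varepsilon_k(\mu)+\varepsilon_k(\nu).
\]
Letting $k\to\infty$ proves the convergence to $\Lambda$.

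\textbf{3}. The set $S_0$ contains all linear functions of slope at most one. So $\Lambda$ dominates the norm of a centered Gaussian vector with covariance $(1-\lambda)\Cov(\mu)+\lambda\Cov(\nu)$. If this matrix is nonzero, $\Lambda>0$ almost surely.

Next, $\Lambda\le\Lambda_k+\Gamma_k$, and the two terms are independent. The first is a positively homogeneous function of a finite-dimensional centered Gaussian vector, and the second tends to zero in $L^1$. Hence $P(\Lambda<\delta)>0$ for every $\delta>0$. By Tsirelson's theorem \cite{Tsi}, a finite supremum of a countable Gaussian family can have an atom only at the left endpoint of its support. Here that endpoint is $0$, which is not an atom.
\end{proof}

The law of $\Lambda$ depends on the marginals. It can be estimated by subsampling, in the manner of \cite{PR}. Let $m=n$, and choose a block length $b\to\infty$ with $b/n\to0$. Cut the data into $\lfloor n/b\rfloor$ disjoint blocks, each with $b$ points from each sample. Let $\hat F$ be the empirical distribution function of $\sqrt b$ times the projection distances computed on the blocks.

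\begin{corollary}
Under the assumptions of Theorem \ref{thm:C}, suppose that $\nu$ is not a point mass, and let $0<\alpha<1$. Reject $\mu\cx\nu$ when $\hat F(\sqrt n\,W(\mu_n,\nu_n))>1-\alpha$. The rejection probability tends to $\alpha$ if $\mu\cx\nu$, and to $1$ otherwise.
\end{corollary}

\begin{proof}
Under the null, the block statistics are i.i.d. They and the full statistic converge weakly to $\sqrt2\Lambda$, whose distribution function is continuous. So $\hat F$ converges to that function uniformly in probability, and $\hat F(\sqrt n\,W(\mu_n,\nu_n))$ is asymptotically uniform. Under the alternative, the ratio of a block statistic to the full statistic tends to zero in probability.
\end{proof}

\section{Sharpness of the assumptions}\label{sec:sharp}

In this section $m=n$. Call a measure $\rho$ on $\{2^j:j\ge0\}$ \emph{lacunary} if its tails $t_j=\rho[2^j,\infty)$ satisfy $0<t_{j+1}\le t_j/2$. We use the following consequence of the Paley--Zygmund inequality. If $\xi_j$ are finitely many centered Gaussian variables with standard deviations $s_j$, then
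\begin{equation}\label{eq:PZ}
P\Big(\sum_j(\xi_j)_+\ge c\sum_js_j\Big)\ge c
\end{equation}
for an absolute constant $c>0$.

\begin{example}[\textbf{Moments and tails for the cost}]
Let $d=1$, $Y\sim\nu$, and let $\mu$ be the law of $2Y$. If $\varphi$ is convex and $h'(y)\in\partial\varphi(y)$ on $\supp\nu$, then $Q\varphi(2y)=\varphi(y)+h(y)$ there. So every such integrable $\varphi$ is optimal. When $\nu$ has a positive density, (\textbf{U}) holds with $\varphi=h$ and $\psi=2^{1-p}h$. The variance $\sigma^2$ of Theorem \ref{thm:A} is then finite only if $\nu\in P_{2p}$.

Now let $\nu\in P_{2p}$ be lacunary. For a small $c>0$ and any signs, the values $h+c\sum_{j=1}^J\pm2^{jp}1_{[2^j,\infty)}$ on $\supp\nu$ extend to such a $\varphi$. Indeed, each secant slope stays between $h'(2^{j-1})$ and $h'(2^j)$. Use these as competitors in the empirical problem and maximize over the signs. By \eqref{eq:PZ}, the sequence $\sqrt N[T(\mu_m,\nu_n)-T(\mu,\nu)]$ can be tight only if $\sum_j2^{jp}\sqrt{t_j}<\infty$. This is \eqref{eq:L}.
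\end{example}

In the remaining examples $\mu=\nu=\rho$. Let $f_1,\dots,f_J\in L^2(\rho)$ be convex and Lipschitz. Apply Lemma \ref{lm:grad}$(i)$ to the sum of those $f_j$ for which $(\mu_m-\nu_n)f_j>0$. By \eqref{eq:PZ}, if $\sqrt N\,W(\mu_m,\nu_n)$ is tight, then
\begin{equation}\label{eq:nec}
\sum_j(\Var_\rho f_j)^{1/2}\le C\,\Big\|\sum_j|\partial f_j|\Big\|_{L^q(\rho)},
\end{equation}
with $C$ independent of the family.

\begin{example}[\textbf{Tails for the distance}]
Let $p\le2$, let $\rho\in P_2$ be lacunary, and take $f_j=c_j(x-2^{j-1})_+$ with $c_j\ge0$. The left side of \eqref{eq:nec} is at least $c\sum_jc_j2^j\sqrt{t_j}$. The $q$-th power of the norm on the right is at most
\[
\sum_it_i\Big(\sum_{j\le i}c_j\Big)^q\le\sum_i\Big(\sum_{j\le i}2^{-(i-j)/q}c_jt_j^{1/q}\Big)^q\le C\sum_jc_j^qt_j.
\]
By $\ell^p$--$\ell^q$ duality, tightness forces $\sum_j2^{jp}t_j^{1-p/2}<\infty$. For $p<2$ this is exactly (\textbf{N-a}). For $p=2$ it never holds, so no rate of tail decay can replace compact support in (\textbf{N-b}).
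\end{example}

\begin{example}[\textbf{Failure for $p>2$}]
Let $\rho$ give mass $2^{-j}$ to $x_j=1-1/j$ for $j\ge1$. Take the single function $(x-x_{j-1})_+$. The left side of \eqref{eq:nec} is at least $cj^{-2}2^{-j/2}$, and the right side is at most $C2^{-j/q}$. Since $q<2$, \eqref{eq:nec} fails for large $j$.
\end{example}

\begin{example}[\textbf{Failure for $d\ge4$}]
Let $\rho$ be uniform on $[0,1]^4$, embedded in $\R^d$. We show that $\sqrt N\,W(\mu_m,\nu_n)\to\infty$ in probability for every $p>1$. The argument adapts the multiscale construction of \cite{AKT} to second derivatives.

Fix a nonzero $\chi\in C_c^\infty((0,1)^4)$ with mean zero. For a dyadic cube $P$ with corner $x_P$ and side $\ell=2^{-i}$, put $\chi_P(x)=\ell^2\chi((x-x_P)/\ell)$. For fixed $i$, the $\ell^{-4}$ variables $G_\rho(\chi_P)$ are independent, with standard deviation $c\ell^4$. So the sum of the smaller half of their absolute values has mean at least $c$.

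Let $\eta$ be small and $f_0=|x|^2/2$. Call a cube of side $2^{-i}$ active if $|D^2f_{i-1}-I|\le1/2$ throughout it, in the Frobenius norm. Define
\[
f_i=f_{i-1}+\eta\sum_{P\text{ active}}\sgn\big(G_\rho(\chi_P)\big)\chi_P.
\]
Then $|D^2f_i-I|\le1/2+C\eta\le1$. So the $f_i$ are convex, with uniformly bounded gradients on the unit cube.

Since $|D^3f_{i-1}|\le C\eta2^i$, the Hessian $D^2f_{i-1}$ oscillates by at most $C\eta$ on each cube of side $2^{-i}$. As $\int D^2\chi_P=0$, each step increases $\int|D^2f-I|^2$ by at most $C\eta^2$. On an inactive cube, $|D^2f_{i-1}-I|\ge1/4$ everywhere. Hence at least half of the cubes are active for all $i\le i_0=\lfloor c\eta^{-2}\rfloor$, and $EG_\rho(f_{i_0})\ge c/\eta$.

The function $f_{i_0}$ ranges over a finite family of convex functions with uniformly bounded gradients. The maximum of $G_\rho$ over this family has mean at least $c/\eta$. Its variance is bounded independently of $\eta$, by the Gaussian Poincar\'e inequality. Apply Lemma \ref{lm:grad}$(i)$ and the multivariate central limit theorem to the family, and let $\eta\to0$.
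\end{example}

\end{document}
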